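\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A gap theorem for kissing arrangements in 24 dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we prove that every kissing arrangement of at least 196555 spheres in dimension 24 is a part of the arrangement given by the 196560 minimal vectors of the Leech lattice. As an application we solve the Tammes problem on ${\mathbb S}^{23}$ for $N=196555,\ldots,196559$ and describe all optimal codes.
\end{abstract}

\section{Introduction}

An $(N,n,\theta)$ {\em spherical code} is a set of $N$ points of ${\mathbb S}^{n-1}$ whose pairwise angular distances are at least $\theta$. We write $A(n,\theta)$ for the largest possible $N$. Codes with $\theta=\pi/3$ are called {\em kissing arrangements}. The {\em Tammes problem} asks for the largest $\theta$ when $N$ and $n$ are given, and codes attaining it are called {\em optimal}.

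Levenshtein \cite{Lev} and Odlyzko and Sloane \cite{OS} deduced from Delsarte's linear programming bound \cite{DGS} that $A(24,\pi/3)=196560$. Bannai and Sloane \cite{BS} showed that the only code of this size is the {\em Leech code}, the set of normalized minimal vectors of the Leech lattice. Their argument needs equality in Delsarte's bound, which forces all inner products to be zeros of one polynomial. If even one point is missing, the bound no longer forbids any value of an inner product. We show that the conclusion nevertheless survives.

\begin{thm}\label{main}
Every $(N,24,\pi/3)$ spherical code with $N\ge196555$ is isometric to a subset of the Leech code.
\end{thm}

Thus the room left by five deleted spheres cannot be used to move any of the others, or to rearrange them in a new way.

\begin{cor}\label{tam}
Let $196555\le N\le196559$. The optimal $N$--point codes in ${\mathbb S}^{23}$ have minimal angle $\pi/3$, and up to isometry they are exactly the $N$--point subsets of the Leech code. There is one such code for $N=196559$ and there are six for $N=196558$. In particular,
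$$
A(24,\theta)\le196554\quad\mbox{for all }\ \theta>\pi/3 .
$$
\end{cor}

Levenshtein's bound is continuous in $\theta$, so near $\pi/3$ it gives only 196559. The number five in Theorem \ref{main} is probably not the best possible, but it cannot be replaced by 551.

\medskip

\noindent{\bf Example 1.} Let $v$ be a vector of the Leech lattice with $|v|^2=6$. Exactly 552 minimal vectors make an angle less than $\pi/3$ with $v$. Delete them from the Leech code and add $v/|v|$. We obtain a kissing arrangement of 196009 points. It has irrational inner products, so it does not embed in the Leech code.

\medskip

There are two classical cases in which a code stays optimal after a deletion: the cross--polytope (Rankin \cite{Ran}) and the icosahedron (Danzer \cite{Dan}). The icosahedron minus a vertex is the only such example in the lists of known optimal codes with $n>2$ and $N>2n$ in \cite[Tables 1.1, 1.2]{CLL}. For an analogous phenomenon in Hamming spaces see \cite{CZ}.

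The closest earlier result on the Leech code is the stability theorem of B\"or\"oczky and Glazyrin \cite{BG}; see also Cohn and Kumar \cite{CK} for the lattice case. There the angle is slightly relaxed, but all 196560 points must be present. Theorem \ref{main} may also be compared with completion theorems for nets \cite{Bru} and for equiangular lines \cite{Eq}. In those theorems the relations between the elements are prescribed, while here we have only inequalities.

Our starting point is Musin's method for bounding the distance distribution \cite[Section 3]{Mus}, \cite{Mus2}, in which the zeros of an extremal polynomial are moved in order to count the pairs with inner product in a given interval. In Section 3 we apply it to the neighborhood of every point. In Section 4 we deduce that the code contains a nearly regular cross--polytope with 46 vertices. It serves as a coordinate frame, and in Section 5 we use it to find a Leech lattice close to the code. In Section 6 we show that the approximation is exact. This last step is a quantitative nonlinear form of the hexagon argument that Cohn, Jiao, Kumar and Torquato \cite[Section 3]{CJKT} used for infinitesimal jamming. All numerical estimates can be checked with a calculator.

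\section{Three lemmas on the Leech lattice}

From now on we work on the sphere of radius 2 in $\R^{24}$, so the kissing condition reads $x\cdot y\le2$. The {\em norm} of a vector is its squared length. We write $t_\pm=\max(\pm t,0)$, $\langle t\rangle=\dist(t,\Z)$, and $\|\cdot\|$ for the Frobenius norm of a matrix. Sums over pairs are over ordered pairs.

Let $G_j(u)$ be the monic Gegenbauer polynomials for this sphere:
$$
G_0=1,\quad G_1=u,\quad G_{j+1}=uG_j-\frac{4j(j+21)}{(j+10)(j+11)}\,G_{j-1}.
$$
The kernels $G_j(x\cdot y)$ are positive semidefinite. A nonnegative combination of the $G_j$ is called {\em positive definite}. Products of positive definite polynomials are positive definite.

By a {\em Leech lattice} $\Lambda$ we mean any isometric copy of it in $\R^{24}$. Denote by $K$ the set of its $M:=196560$ vectors of norm 4. We use the following known facts, see \cite[Ch.~4, 10, 12--14, 18, 23]{CS} and \cite{DGS}.

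\begin{enumerate}
\item[(L1)] $K$ is a spherical 11--design. A point of $K$ has inner products $\pm4,\pm2,\pm1,0$ with $1,\,4600,\,47104,\,93150$ points of $K$, respectively. If $|v|^2=s$, then the averages of $(v\cdot z)^{2j}$ over $z\in K$ for $j=1,2,3,4$ are $s/6$, $s^2/13$, $5s^3/91$, $2s^4/39$. Note that $M/6=32760$ and $M/13=15120$.

\item[(L2)] Let $z\in K$. The 4600 points $z'\in K$ with $z\cdot z'=2$ are permuted by $z'\mapsto z-z'$, and their projections to $z^\perp$ form a 7--design. So for a unit vector $w\perp z$ the sums of $(w\cdot z')^2$, $(w\cdot z')^4$, $(w\cdot z')^6$ are $600$, $216$, $120$.

\item[(L3)] The covering radius of $\Lambda$ is $\sqrt2$. Every nonzero class of $\Lambda/2\Lambda$ contains a vector of norm 4, 6 or 8. Such a vector has odd inner product with 94208, 98304 or 98304 points of $K$, respectively.

\item[(L4)] Let $\mathcal R$ be the set of {\em roots} (vectors of norm 2) of an even unimodular lattice in $\R^{24}$. The lattice has $M-24|\mathcal R|$ vectors of norm 4, and $\sum_{r\in\mathcal R}(r\cdot v)^2=|\mathcal R|\,|v|^2/12$ for all $v$. If $\mathcal R$ is empty, it is a Leech lattice.
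\end{enumerate}

\begin{lem}\label{conflict}
If $|x|=2$ and $x\notin K$, then $x\cdot z>2$ for at least 90 points $z\in K$.
\end{lem}

\begin{proof}
Choose $z_0\in K$ with the largest $v:=x\cdot z_0$. Then $0<v<4$ and $x=vz_0/4+w$, where $w\perp z_0$. For the 4600 points $z$ with $z\cdot z_0=2$ we have $x\cdot z=v/2+w\cdot z$. Put $\xi=(w\cdot z)/\sigma$, where $\sigma=\sqrt{3/23}\,|w|$. By (L2), $\xi$ is symmetrically distributed, and the averages of $\xi^2,\xi^4,\xi^6$ are $1$, $2.76$, $529/45$. The condition $x\cdot z>2$ means $\xi>\sqrt r$, and the choice of $z_0$ gives $\xi^2\le R$, where
$$
r=\frac{23(4-v)}{3(4+v)},\qquad R=\frac{(23-3r)^2}{36r}.
$$

Let $r\le3/2$. The polynomial $\xi^2(\xi^2-3/2)(9-\xi^2)$ has average greater than $3.72$. It is less than 82, and it is nonpositive for $\xi^2\le3/2$. This gives at least $2300\cdot3.72/82>90$ points.

Let $r>3/2$. Here $R$ is a decreasing convex function of $r$, and the fourth moment shows that $R\ge2.76$. Hence $r<5/2$ and $R<6.34$. Checking the endpoints of $[3/2,5/2]$, we see that $R-r\le4(2.76-r)$. The polynomial $\xi^2(\xi^2-r)$ has average $2.76-r$ and is at most $R(R-r)$. This gives at least $2300/(4\cdot6.34)>90$ points.
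\end{proof}

We shall repeatedly use the inequality
\begin{equation}\label{sin}
\sin^2\pi t\ge\pi^2t^2-\pi^4t^4/3,\qquad t\in\R .
\end{equation}

\begin{lem}\label{far}
If $\dist(x,\Lambda)\ge1/3$, then $\sum_{z\in K}\sin^2(\pi\,x\cdot z)\ge0.151M$.
\end{lem}

\begin{proof}
The sum is $\Lambda$--periodic, so by (L3) we may assume that $s:=|x|^2\in[1/9,2]$. By (\ref{sin}) and (L1), the average term is at least $\pi^2s/6-\pi^4s^2/39$. This exceeds $0.151$ on $[1/9,1/2]$.

Next, $\sin^2\pi t=t^2(1-t^2)^2F(t^2)$, where $F(y)=\pi^2\prod_{j\ge2}(1-y/j^2)^2$. On $[0,4]$ the factors are nonnegative, decreasing and convex, so $F$ is convex. Its tangent at $y=25/16$ is $3.6697\ldots-1.7013\ldots\,y$. Therefore
$$
\sin^2\pi t\ge t^2(1-t^2)^2(3.66-1.7t^2).
$$
This also holds for $t^2>4$, where the right side is negative. So the average term is at least
$$
0.61\,s-\frac{9.02}{13}s^2+\frac{35.3}{91}s^3-\frac{3.4}{39}s^4 .
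$$
This function is concave, and it exceeds $0.153$ at $s=1/2$ and at $s=2$.
\end{proof}

The next lemma is a discrete analogue of Korn's inequality in elasticity.

\begin{lem}\label{korn}
Let vectors $o_z$, $z\in K$, satisfy $o_z\cdot z=0$ and $o_{-z}=-o_z$. Suppose that the matrix $S=\sum o_zz^T$ is symmetric. Then
$$
B:=\sum_{z\cdot z'=2}(o_z\cdot z')(o_{z'}\cdot z)\ge-132\sum_z|o_z|^2 .
$$
\end{lem}

\begin{proof}
Put $\Psi=G_6/30+G_4/6$. Then
$$
\Psi''=u^4-u^2-\frac{12}{35},\qquad \Psi'=\frac15G_5+\frac{11}{15}G_3+\frac{44}{455}u .
$$
Differentiate the positive semidefinite kernel $\Psi(z\cdot z')$ along the tangent vectors $o_z$ and $o_{z'}$, and sum over $K^2$. With $u=z\cdot z'$ we get
$$
\sum_{z,z'}\left[\Psi''(u)(o_z\cdot z')(o_{z'}\cdot z)+\Psi'(u)\,o_z\cdot o_{z'}\right]\ge0 .
$$
The term $u^4-u^2$ contributes $24B$: only $u=\pm2$ matters, and the two signs contribute equally. Since $S$ is symmetric, the sums of $(o_z\cdot z')(o_{z'}\cdot z)$ and of $u\,o_z\cdot o_{z'}$ both equal $\|S\|^2$. As $44/455<12/35$, it follows that
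$$
24B\ge-\sum_{z,z'}\left(\frac15G_5(u)+\frac{11}{15}G_3(u)\right)o_z\cdot o_{z'} .
$$
By (L1), the matrices $(G_3(z\cdot z'))$ and $(G_5(z\cdot z'))$ are multiples of the projections onto two orthogonal spaces of harmonic polynomials, of dimensions 2576 and 95680. The multipliers are $MG_3(4)/2576=4320$ and $MG_5(4)/95680=1440$. Thus the last sum is at most $\max(288,3168)\sum|o_z|^2$.
\end{proof}

\section{Bounds for the distance distribution}

In Sections 3--5, $C$ is a kissing arrangement with exactly $N:=M-5$ points. Let
$$
P(u)=(u+2)(u+1)u(u-1),\qquad \ell(u)=\frac{(u+4)P(u)^2}{3456},
$$
$$
\varphi(u)=\frac{91}{960}(2-u)(u+4)P(u)^2=327.6\,(2-u)\,\ell(u).
$$
Then $f=-\varphi$ is the polynomial of \cite{Lev,OS}. It is important for us that
\begin{equation}\label{phi}
\varphi(u)\ge\frac14\sin^2\pi u\ge\langle u\rangle^2,\qquad -4\le u\le2 .
\end{equation}
Indeed, on $[-3,2]$ the product formula for $\cos\pi(u+\frac12)$ gives $|\sin\pi u|\le\frac{64}{225}|P(u)|(2-u)(u+3)$, and on this interval $(2-u)(u+3)^2\le4.6(u+4)$. On $[-4,-3]$ we have $\varphi(u)\ge273(u+4)$.

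\begin{defn}
For $x\in C$ put $e(x):=\sum_{y\in C,\,y\ne x}\varphi(x\cdot y)$, and let $E:=\sum_xe(x)$. Write $E=E_1+E_2$, where $E_1$ is the contribution of the pairs with $x\cdot y\le1$.
\end{defn}

\begin{lem}\label{lp}
Let $q(u)=(1-u^2)^2(1-u^2/4)^2(1-u^2/16)$. Then
\begin{gather}
E\le5N,\qquad \sum_{y\in C}(v\cdot y)^2\le1.01\,\frac N6\,|v|^2\quad\mbox{for all }v\in\R^{24},\label{E}\\
\sum_{x\ne y}q(x\cdot y)\le93150N,\qquad \sum_{x\ne y}\ell(x\cdot y)\ge\left(4600-\tfrac18\right)N.\label{ql}
\end{gather}
\end{lem}

\begin{proof}
We have
$$
P=G_4+2G_3+\frac{17}7G_2+\frac{22}{13}G_1+\frac{22}{39},\qquad (u-2)P=G_5+\frac13G_3+\frac4{91}G_1 .
$$
So $\ell$ and $f=\sum f_jG_j$ are positive definite. By (L1), the constant Gegenbauer coefficients of $f,\ell,q$ are $1$, $4900/M$, $93150/M$. Also $f(4)=M$, $\ell(4)=300$ and $q(4)=0$. The bound for $\ell$ follows at once.

Put $m_j=\sum_{x,y\in C}G_j(x\cdot y)\ge0$. Summing $f$ over $C^2$, we get
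$$
E+\sum_{j\ge1}f_jm_j=N(M-N)=5N .
$$
With coefficients rounded, the nonconstant even parts of $f$ and $q$ are
\begin{gather*}
\tfrac{91}{960}\left(G_{10}+20G_8+103.78G_6+203.74G_4+133.11G_2\right),\\
\tfrac1{256}\left(-G_{10}+8G_8+12.66G_6+75.79G_4-30.25G_2\right).
\end{gather*}
So each nonconstant coefficient of $q$ is at most $1/50$ of that of $f$. Hence $\sum q(x\cdot y)\le93150N^2/M+N/10\le93150N$. Finally,
$\|\sum yy^T-\frac N6I\|^2=m_2\le5N/12.6<280^2$, which gives the second bound in (\ref{E}).
\end{proof}

\begin{defn}
Distinct points $x,y\in C$ are {\em neighbors} if $x\cdot y\ge1.999$. Denote by $\deg x$ the degree of $x$ in this distance graph.
\end{defn}

Fix $x\in C$. Project its neighbors to $x^\perp$ and rescale them to norm 3. For neighbors $y,y'$ of $x$ let $r$ be the inner product of the resulting vectors. Consider the polynomials
$$
h(r)=(r+3)(r+1)^2r^2(r-1),\qquad g(r)=\frac14(r+3)(3r+4)r^3(r-1).
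$$
As in \cite[Example 1]{Mus}, $g$ comes from $h$ by splitting a double zero. Put $\omega_x(y,y')=g(r)$ if $-4/3<r<0$, and $\omega_x(y,y')=0$ otherwise.

Let $\gamma_y=2-x\cdot y\le0.001$. We have $y\cdot y'=(1-\gamma_y/2)(1-\gamma_{y'}/2)+cr$ with $1\le c\le1.001$. Therefore $r\le1+(\gamma_y+\gamma_{y'})/2$ for $y\ne y'$. Moreover, if $\omega_x(y,y')\ne0$, then $u=y\cdot y'$ satisfies $u\le1+r$, and
\begin{equation}\label{omega}
-1/2<u<1,\qquad 0<\omega_x(y,y')\le\min\{1,\,4(1-u)^3\}.
\end{equation}

\begin{lem}\label{count}
For $y\ne y'$ put $W(y,y')=\sum_x(1-e(x)/480)_+\,\omega_x(y,y')$, where $x$ runs over the common neighbors of $y$ and $y'$. Let $c_0=4600\cdot891=44\cdot93150$. Then
$$
\sum_{y\ne y'}W(y,y')\ge(c_0-355)N-500E_1-9150E_2-\frac{c_0E}{480}.
$$
\end{lem}

\begin{proof}
The monic Gegenbauer polynomials for vectors of norm 3 in $\R^{23}$ satisfy $H_{j+1}=rH_j-\frac{9j(j+20)}{(2j+19)(2j+21)}H_{j-1}$. With the nonconstant coefficients rounded,
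\begin{align*}
h&=H_6+4H_5+6.35H_4+8.41H_3+5.66H_2+2.88H_1+1728/4600,\\
\tfrac43g&=H_6+3.33H_5+4.02H_4+6.34H_3+3.99H_2+1.68H_1+2592/4600 .
\end{align*}
Also $h(3)=1728$ and $g(3)=1053$. On $[-3,1]$ we have $h\le0$, and $g$ is positive only on $(-4/3,0)$. On $[1,1.001]$ we have $h\le16.1(r-1)$ and $g\le7.1(r-1)$. Since $\varphi(2-\gamma)\ge326\gamma$ for $0\le\gamma\le0.001$, we have $\sum_y\gamma_y\le e(x)/326$.

Summing $h$ over all pairs of neighbors of $x$, we obtain
$$
\deg x\le4600+\frac{4600\cdot16.1}{1728\cdot326}\,e(x)\le4600+0.132\,e(x).
$$
Put $\Delta(x)=(4600-\deg x)_+$ and choose $n=4600-\Delta(x)$ neighbors of $x$. Summing $g$ over their pairs, we obtain
$$
\sum_{y\ne y'}\omega_x(y,y')\ge\frac{1944}{4600}n^2-1053n-101e(x)\ge c_0-2835\Delta(x)-101e(x).
$$
The right side is at most $c_0$, so multiplication by $(1-e(x)/480)_+$ decreases it by at most $c_0e(x)/480$.

It remains to estimate $\sum\Delta(x)$. For neighbors $\ell\le1$. For other pairs $\ell\le\varphi/327.6$ if $u\le1$, and $\ell\le\varphi/0.3276$ if $u>1$. By (\ref{ql}) and the bound on the degrees,
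$$
\sum_x\Delta(x)\le\sum_x(4600-\deg x)+0.132E\le N/8+0.136E_1+3.185E_2 .
$$
Substitution completes the proof.
\end{proof}

\section{A cross--polytope in the distance graph}

In the Leech code two orthogonal points and their 44 common neighbors form a cross--polytope. To recognize this figure in $C$ we need a stable version of Rankin's bound.

\begin{lem}\label{rankin}
Let $p_1,\ldots,p_n$ be unit vectors in $\R^{22}$ with $p_i\cdot p_j\le\eta$ for $i\ne j$.

\noindent{\rm(a)} For $\eta=0.01,\ 0.03,\ 0.168$ we have $n\le44,\ 58,\ 283$, respectively.

\noindent{\rm(b)} If $\eta=0.003$ and $n=44$, then the vectors split into 22 pairs $\{p,p'\}$ with $|p+p'|\le0.049$.
\end{lem}

\begin{proof}
For $0\le\eta\le1/5$, Delsarte's bound with the cubic $(t-\eta)\bigl(t+\frac{1+\eta}{1+22\eta}\bigr)^2$ gives Levenshtein's inequality $n\le22(2+23\eta)(1-\eta)/(1-22\eta^2)$. This proves the last two cases of (a).

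Let $B$ be the matrix with entries $b_{ij}=(p_i\cdot p_j)_-$. Put
$$
A_i=\sum_jb_{ij}^2,\quad L_i=\sum_jb_{ij},\quad \lambda=1+(n-1)\eta,\quad T=\sum_jp_jp_j^T .
$$
For a vector $a$ with nonnegative entries,
\begin{equation}\label{a}
0\le\Bigl|\sum a_jp_j\Bigr|^2\le|a|^2+\eta\Bigl(\bigl(\sum a_j\bigr)^2-|a|^2\Bigr)-a^TBa\le\lambda|a|^2-a^TBa .
\end{equation}
By the Perron--Frobenius theorem the operator norm of $B$ is at most $\lambda$. Hence $\sum L_i^2\le n\lambda^2$.

Given $m\in\R^{22}$, take $a_j=(m\cdot p_j)_-$. Then $|a|^2\le|m|\,|\sum a_jp_j|$, and (\ref{a}) yields
\begin{equation}\label{half}
\sum_j(m\cdot p_j)_-^2\le\lambda|m|^2 .
\end{equation}
For $m=p_i$ the middle bound in (\ref{a}) gives $A_i^2\le A_i+\eta(L_i^2-A_i)$. So $(A_i-1)_+\le\eta(L_i^2-A_i)$. We also have
\begin{equation}\label{T}
\frac{n^2}{22}+\Bigl\|T-\frac n{22}I\Bigr\|^2=\tr T^2\le n+\sum A_i+n(n-1)\eta^2 .
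\end{equation}
If $n=45$ and $\eta=0.01$, the right side is less than $91.2$ and the left side exceeds 92. This proves (a).

In case (b) we have $\lambda=1.129$, and (\ref{T}) gives $\sum A_i\ge44-0.0171$. Hence $\sum(A_i-1)_+\le\eta(44\lambda^2-\sum A_i)\le0.0364$. It follows that $0.946\le A_i\le1.037$ for all $i$, and that $\|T-2I\|^2\le0.0535$. In particular, the eigenvalues of $T$ are at least $1.768$. Applying $B$ to its $i$th column, we get
$$
\lambda^2A_i\ge A_i^2+\sum_jb_{ij}^2(A_j-b_{ij}^2).
$$
So $\max_jb_{ij}^2\ge2\cdot0.946-\lambda^2>0.617$. Only one $j$ can have $b_{ij}^2>0.617$, and this defines the pairs.

For a pair put $m=p+p'$. Then $|m|^2\le0.43$, and $m\cdot p_j\le2\eta$ for the other 42 vectors. By (\ref{half}),
$$
0.639|m|^2\le\sum_j(m\cdot p_j)_+^2\le|m|^4/2+168\eta^2 .
$$
Together with $|m|^2\le0.43$ this implies $|m|^2<0.0024$.
\end{proof}

\begin{prop}\label{frame}
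There are 46 points $x_i,x_i'\in C$, $1\le i\le23$, such that $\sum(e(x_i)+e(x_i'))<480$, and the vectors $d_0=x_{23}+x_{23}'$, $d_i=x_i-x_i'$ satisfy
$$
|x_i+x_i'-d_0|\le0.08\quad(1\le i\le23),\qquad |d_i\cdot d_j-8\delta_{ij}|\le0.028\quad(0\le i,j\le23).
$$
\end{prop}

\begin{proof}
Let $y,y'\in C$ and $u=y\cdot y'\in(-1/2,1)$. Put $H=16/(8+2u)$. A common neighbor of $y$ and $y'$ has coordinate between $\sqrt{0.999H}$ and $\sqrt H$ in the direction $y+y'$. The square of its coordinate in the direction $y-y'$ is less than $\varepsilon=2\cdot10^{-7}$. So the normalized projections of the common neighbors to $\{y,y'\}^\perp$ have inner products at most
$$
\eta(u)=\frac{(2-0.999H+\varepsilon)_+}{4-H-\varepsilon}.
$$
This function is nondecreasing. At $u=0.007,\,0.03,\,0.12,\,1$ it is less than $0.003$, $0.01$, $0.03$, $0.168$, respectively.

We claim that some pair satisfies
\begin{equation}\label{good}
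|y\cdot y'|\le0.007,\qquad W(y,y')>43+\frac{e(y)+e(y')}{480}.
\end{equation}
Suppose not. Then for all pairs with $-1/2<u<1$,
\begin{equation}\label{up}
W(y,y')\le43\,q(u)+8500\,\varphi(u)+\frac{e(y)+e(y')}{480}.
\end{equation}
To check this we use (\ref{phi}), (\ref{omega}), Lemma \ref{rankin}(a), and the bounds $q\ge0$ and $43q(u)\ge43-111u^2$.
\begin{itemize}
\item For $|u|\le0.007$, (\ref{good}) fails and $111u^2\le111\varphi$.
\item For the other $u\le0.03$, we have $W\le44$, $111u^2\le111\varphi$ and $8389\varphi\ge1$.
\item For $0.03\le u\le0.12$, we have $W\le58$, $43q\ge41$ and $8500\varphi\ge18$.
\item For $0.12\le u\le0.88$, we have $W\le283\le8500\varphi$.
\item For $0.88\le u<1$, we have $W\le283\cdot4(1-u)^3\le136\varphi$.
\end{itemize}
For all other pairs $W=0$ and $q\ge0$. Sum (\ref{up}) using (\ref{ql}), and compare with Lemma \ref{count}. We get
$$
92795N\le\left(9150+\frac{c_0+2N}{480}\right)E\le18508E\le92540N,
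$$
a contradiction.

Take a pair satisfying (\ref{good}) and call it $x_{23},x_{23}'$. It has exactly 44 common neighbors, and (\ref{good}) shows that the sum of $e$ over the 46 points is less than 480. Lemma \ref{rankin}(b) splits the common neighbors into pairs $x_i,x_i'$.

Put $s_i=x_i+x_i'$ for $1\le i\le23$. The coordinate of $s_i$ in the direction $d_0$ lies in $[2.8245,2.831]$. The projections of the 44 points to $\{y,y'\}^\perp$ have lengths in $[1.4129,1.4162]$, so the component of $s_i$ orthogonal to $d_0$ has length at most $0.073$. Thus $|s_i-d_0|\le0.08$ and $|s_i\cdot s_j-8|\le0.028$.

For distinct $i,j\ge1$ the kissing condition gives $s_i\cdot s_j\pm d_i\cdot d_j\le8$, so $|d_i\cdot d_j|\le0.028$. Finally, $d_0=s_{23}$, and for $i\ge1$ we have $|d_i|^2=16-|s_i|^2$ and $|d_0\cdot d_i|\le0.002$.
\end{proof}

\section{Approximation by the Leech lattice}

\begin{defn}
For a Leech lattice $\Lambda$ and $a>0$ put
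$$
J_a(\Lambda):=\sum_{x\in C}\min\{\dist(x,K)^2,\,a^2\}.
$$
\end{defn}

\begin{prop}\label{rough}
There is a Leech lattice with $J_{0.12}(\Lambda)\le322$.
\end{prop}

\begin{proof}
{\em Step 1: rounding.} Let $U$ be the matrix with rows $d_i/\sqrt8$. Then $\|UU^T-I\|\le0.084$. By the polar decomposition we can choose orthonormal coordinates in which $\|U-I\|\le0.043$. For $y\in C$ put
$$
\Phi(y)=\frac14\sum_a\sin^2(\pi\,y\cdot a),\qquad \rho(y)=|Uy-y|+\sqrt{\Phi(y)/8},
$$
where $a$ runs over the 46 points of Proposition \ref{frame}. By (\ref{phi}), $\sum\Phi(y)<480$. By (\ref{E}), the root mean square of $\rho$ over $C$ is at most
$$
0.043\sqrt{1.01/6}+\sqrt{60/N}<0.0352 .
$$
So $\sum\rho(y)^2\le0.00124N$. Call $y$ {\em good} if $\rho(y)\le0.12$. At most $0.087N$ points are not good.

Let $y$ be good. Then $\Phi(y)<1/8$, so $\langle y\cdot a\rangle<1/4$ for each $a$, and $\sum_a\langle y\cdot a\rangle^2\le\Phi(y)/2\le0.24^2$. Let $n_i,n_i'$ be the integers nearest to $y\cdot x_i$ and $y\cdot x_i'$. Define
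$$
Y=(n_{23}+n_{23}',\,n_1-n_1',\ldots,n_{23}-n_{23}'),\qquad z(y)=Y/\sqrt8 .
$$
Then $|\sqrt8\,Uy-Y|^2\le2\sum_a\langle y\cdot a\rangle^2\le\Phi(y)$, and hence $|y-z(y)|\le\rho(y)$.

The integer $n_i+n_i'-n_{23}-n_{23}'$ has absolute value at most $2\cdot0.08+2\cdot0.24<1$, so it is zero. Therefore all entries of $Y$ have the same parity, and $|z(y)|^2\in\frac12\Z$. Since $1.88\le|z(y)|\le2.12$, we get $|z(y)|^2=4$. It follows that for good $y,y'$,
\begin{equation}\label{zz}
|z(y)\cdot z(y')-y\cdot y'|\le2\rho(y)+2\rho(y').
\end{equation}
In particular, $z(y)\cdot z(y')<3$ if $y\ne y'$.

Always $z(y)\cdot z(y')\in\frac14\Z$. Write
$$
z(y)\cdot z(y')=y\cdot y'+(z(y)-y)\cdot y'+z(y)\cdot(z(y')-y').
$$
By (\ref{phi}), (\ref{E}) and the triangle inequality in $\ell^2$, the sum of $\langle z(y)\cdot z(y')\rangle^2$ over good pairs is at most
$$
N^2\left(\sqrt{5/N}+0.0352\bigl(2\sqrt{1.01/6}+0.0352\bigr)\right)^2<0.00125N^2 .
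$$
Hence
\begin{equation}\label{pairs}
z(y)\cdot z(y')\notin\Z\quad\mbox{for at most $0.02N^2$ pairs of good points.}
\end{equation}

{\em Step 2: an even lattice.} The root lattice $D_{24}$ has two even unimodular overlattices $D^+$ and $D^-$, obtained by adding vectors with half--integer entries. Every vector $\sqrt2\,z(y)=Y/2$ lies in one of them. Inner products between $D^+\setminus D_{24}$ and $D^-\setminus D_{24}$ lie in $\frac12+\Z$. So by (\ref{pairs}) one of these two sets, say the second, accounts for at most $0.1N$ good points.

Put $\Gamma=D^+/\sqrt2$. Inner products in $\Gamma$ lie in $\frac12\Z$, and its dual lattice $2\Gamma$ is even. Even lattices between $2\Gamma$ and $\Gamma$ correspond to totally singular subspaces of the quadratic space $D^+/2D^+$. As for every even unimodular lattice of rank 24, this space has Witt index 12. So each such lattice lies in an even unimodular lattice, which contains $2\Gamma$ with index $2^{12}$.

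Let $V$ be the set of $y\in C$ with $\rho(y)\le0.08$, $e(y)\le75$ and $z(y)\in\Gamma$. By Markov's inequality,
$$
|V|\ge(1-0.194-0.067-0.1)N=0.639N .
$$
Start with $L=2\Gamma$. As long as some $y\in V$ has $z(y)\in L^*\setminus L$, adjoin $z(y)$ to $L$. The lattice remains even, so at most 12 points are chosen. If at the end $y\in V$ and $z(y)\notin L$, then $z(y)\cdot z(y')\in\frac12+\Z$ for one of the chosen points $y'$. By (\ref{zz}), $\langle y\cdot y'\rangle\ge0.18$, and so $\varphi(y\cdot y')\ge0.0717$. There are at most $12\cdot75/0.0717<0.064N$ such points $y$.

Let $\Lambda\supset L$ be even unimodular. Call $y$ {\em covered} if it is good and $z(y)\in\Lambda$. We have shown that at least $0.575N>M/2$ points are covered.

\smallskip

{\em Step 3: $\Lambda$ is a Leech lattice.} Suppose that its set of roots $\mathcal R$ is not empty. Let $z\in\Lambda$ have norm 4. If $z\cdot r=\pm1$ for some root $r$, then $z$ has inner product 3 with its reflection in $r^\perp$. The relation ``inner product 3'' then makes the orbit of $z$ under the Weyl group a regular graph of positive degree. By (\ref{zz}), at most half of this orbit consists of vectors $z(y)$.

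Otherwise $z\cdot r\in\{0,\pm2\}$ for all roots $r$, and by (L4) exactly $|\mathcal R|/24$ roots have $z\cdot r=2$. For each of them $z-r$ is a root too. Counting pairs of roots, we find that there are at most $24|\mathcal R|$ such vectors $z$.

Thus at most $\frac12(M-24|\mathcal R|)+\frac12\cdot24|\mathcal R|=M/2$ points are covered, a contradiction. By (L4), $\Lambda$ is a Leech lattice.

\smallskip

{\em Step 4: the final count.} Suppose that $\beta N$ points are not covered, and that $\beta'N$ of them are good. We know that $\beta\le0.425$ and $\beta'\ge\beta-0.087$. Let $y$ be good and not covered. Since $4z(y)\in2\Gamma\subset\Lambda$, one of $2z(y)$, $4z(y)$ lies in $\Lambda\setminus2\Lambda$. By (L3), $z(y)\cdot z(y')\notin\Z$ for at least $94208-5-\beta N\ge(0.479-\beta)N$ covered points $y'$.

Now (\ref{pairs}) gives $\beta'(0.479-\beta)\le0.01$. This forces $\beta\le0.115$, and then $\beta'\le0.0275$. Therefore
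$$
J_{0.12}(\Lambda)\le\sum\rho(y)^2+0.12^2\beta'N\le322 .\qedhere
$$
\end{proof}

Now we forget the frame and improve the approximation.

\begin{prop}\label{fine}
There is a Leech lattice with $J_{1/3}(\Lambda)\le9.2$.
\end{prop}

\begin{proof}
Choose $\Lambda$ minimizing $J_{0.12}$. Write each $x\in C$ as $z_x+\delta_x$, where $z_x$ is a nearest point of $K$. Put
$$
C_0=\{x:|\delta_x|\le0.12\},\qquad b=|C\setminus C_0|,\qquad X=\sum_{x\in C_0}|\delta_x|^2 .
$$
By Proposition \ref{rough}, $b\le22361$ and $X\le322$. The identity minimizes $\sum_{C_0}|x-Oz_x|^2$ over orthogonal matrices $O$. Hence $S=\sum_{C_0}\delta_xz_x^T$ is symmetric.

The points $z_y$, $y\in C_0$, are distinct, and they exhaust all but $b+5$ points of $K$. Therefore, for all $v$,
\begin{equation}\label{tau}
\sum_{y\in C_0}(v\cdot z_y)^2\ge32760(1-\tau)|v|^2\quad\mbox{if}\quad
\tau\ge\frac{\min\{\sqrt{15120(b+5)},\ 2b+14\}}{32760}.
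\end{equation}
The first bound follows from (L1) and the Cauchy--Schwarz inequality. The second is Gershgorin's bound for the Gram matrix of the omitted points.

Let $x,y\in C_0$. Modulo 1 we have $x\cdot y\equiv a_{xy}+\delta_x\cdot\delta_y$, where $a_{xy}=\delta_x\cdot z_y+\delta_y\cdot z_x$. Since $\tr S^2\ge0$,
$$
\sum a_{xy}^2\ge65520(1-\tau)X,\quad \sum a_{xy}^4\le16\cdot15120\cdot0.12^2X,\quad \sum(\delta_x\cdot\delta_y)^2\le X^2 .
$$
By (\ref{sin}) and the triangle inequality,
$$
\sum_{x,y\in C_0}\sin^2(\pi\,x\cdot y)\ge65520\pi^2\kappa X,\qquad \kappa:=\left(\sqrt{0.825-\tau}-\sqrt{X/65520}\right)_+^2 .
$$

Now let $x\notin C_0$ and $d=|\delta_x|$. Put
$$
\psi(x)=\frac1{32760\pi^2}\sum_{y\in C_0}\sin^2(\pi\,x\cdot z_y).
$$
If $d>1/3$, then $\dist(x,\Lambda)>1/3$, because $\sqrt6-2>1/3$. So (\ref{sin}), (\ref{tau}) and Lemma \ref{far} give
\begin{equation}\label{psi}
\psi(x)\ge\begin{cases}d^2(1-\tau-1.52d^2),&d\le1/3,\\ (0.151M-b-5)/(32760\pi^2),&d>1/3.\end{cases}
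\end{equation}
Also $\sum_{y\in C_0}(x\cdot\delta_y)^2\le4X$.

By (\ref{phi}) and (\ref{E}), the sum of $\sin^2(\pi\,x\cdot y)$ over $C^2$ is at most $20N$. Keep the pairs with at least one point in $C_0$, and divide by $65520\pi^2$. We obtain
\begin{equation}\label{budget}
\kappa X+\sum_{x\notin C_0}\left(\sqrt{\psi(x)}-\sqrt{X/8190}\right)_+^2\le6.08 .
\end{equation}

We apply (\ref{budget}) three times. For $\tau\le0.562$, (\ref{psi}) implies $\psi(x)\ge0.12^2(0.978-\tau)$. So by the Cauchy--Schwarz inequality, if $b>0$,
$$
0.12^2(0.978-\tau)\le6.08\left(\frac1b+\frac1{8190\kappa}\right).
$$
Moreover, $X\le6.08/\kappa$. The first two applications give:
\begin{center}
\begin{tabular}{c|c|c|c}
known bounds&$\tau$&lower bound for $\kappa$&new bounds\\\hline
$b\le22361,\ X\le322$&$0.562$&$0.195$&$b\le2800,\ X\le32$\\
$b\le2800,\ X\le32$&$0.172$&$0.617$&$b\le600,\ X\le10$
\end{tabular}
\end{center}

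Now we can take $\tau=0.038$. Then $\kappa\ge0.765$ and $X<8$. The second line of (\ref{psi}) now exceeds the value of the first line at $d=1/3$. The function $\sqrt{0.962-1.52d^2}-\sqrt{X/8190}\,/d$ is concave on $[0.12,1/3]$, so there it is at least
$$
\min\{0.969-0.0921\sqrt X,\ 0.89-0.0332\sqrt X\}\ge\sqrt{0.75-0.037X}.
$$
Hence (\ref{budget}) gives
$$
0.765X+(0.75-0.037X)(J_{1/3}(\Lambda)-X)\le6.08 .
$$
If $J_{1/3}(\Lambda)\ge9.2$, the left side is at least $6.9-0.3254X+0.037X^2>6.18$. This is a contradiction.
\end{proof}

\section{Hexagons and the proof of the main theorem}

Two points of $K$ with inner product 2 lie in a unique {\em hexagon} $z_0,\ldots,z_5\in K$, where $z_{i-1}+z_{i+1}=z_i$ and indices are taken modulo 6. A hexagon consists of three antipodal pairs. Every antipodal pair lies in 2300 hexagons, and two distinct pairs lie in at most one.

\begin{defn}
For $t\in\R^6$ put $\alpha_i=(t_i-t_{i+3})/2$ and $\beta_i=(t_i+t_{i+3})/2$, and let $\bar\beta$ be the mean of the $\beta_i$. Define a seminorm $\nu$ by
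$$
\nu(t)^2:=\sum_{i=0}^5\alpha_i^2+\frac{25}{13}\sum_{i=0}^5(\beta_i-\bar\beta)^2 .
$$
\end{defn}

\begin{lem}\label{hex}
{\rm(a)} $\nu(t)^2\le\frac{25}{13}|t|^2$ and $\nu(t)\le\sqrt{64/39}\,\sum_i(t_i-t_{i+1})_+$.

\noindent{\rm(b)} Let vectors $w_z\perp z$, $z\in K$, be such that $\sum w_zz^T$ is symmetric. Orient each hexagon and put $t_i=w_{z_i}\cdot z_{i+1}=-w_{z_i}\cdot z_{i-1}$. Then
$$
300\sum_z|w_z|^2\le\sum_{\rm hexagons}\nu(t)^2 .
$$
\end{lem}

\begin{proof}
(a) The first bound is clear. Up to an additive constant, $t$ is the integral of the indicators of its level sets $\{i:t_i>s\}$, $\min t<s<\max t$. Each level set is a union of arcs of the cycle, and the integral of the number of arcs is $\sum(t_i-t_{i+1})_+$. For arcs of lengths $1,\ldots,5$ the values of $\nu^2$ are $\frac{89}{78},\frac{64}{39},\frac32,\frac{64}{39},\frac{89}{78}$. The triangle inequality completes the proof.

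(b) Below the sums are over all hexagons and all $i$. By (L2),
$$
300\sum_z|w_z|^2=\sum t_i^2=\sum\alpha_i^2+\sum\beta_i^2 .
$$
Put $o_z=(w_z-w_{-z})/2$. Then $\beta_i=o_{z_i}\cdot z_{i+1}$ and $\sum\beta_i^2=300\sum_z|o_z|^2$. Lemma \ref{korn} applies to $o$ with $B=-2\sum\beta_i\beta_{i+1}$. It gives $\sum\beta_i\beta_{i+1}\le0.22\sum\beta_i^2$. Since $\beta$ has period 3,
$$
\sum(\beta_i-\bar\beta)^2=\frac23\left(\sum\beta_i^2-\sum\beta_i\beta_{i+1}\right)\ge\frac{13}{25}\sum\beta_i^2 .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
First let $|C|=M-5$. For a Leech lattice $\Lambda$ and an antipodal pair $p=\{z,-z\}\subset K$ put
$$
a_p=\dist(z,C)^2+\dist(-z,C)^2,\qquad J(\Lambda)=\sum_p\min\{a_p,1/9\}.
$$
Suppose that $m$ points of $C$ are at distance at least $1/3$ from $K$. Then $m+5$ points of $K$ are at distance at least $1/3$ from $C$. Hence $J\le J_{1/3}+5/9$.

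Choose $\Lambda$ minimizing $J$. Call a pair $p$, and its two points, {\em occupied} if $a_p<1/9$. Let $D$ be the number of the other pairs, and let $X$ now denote the sum of $a_p$ over the occupied pairs. By Proposition \ref{fine},
\begin{equation}\label{XD}
X+D/9\le9.76 .
\end{equation}
We show that $X=0$.

For occupied $z$ let $z+\delta_z$ be the nearest point of $C$, and let $w_z=\delta_z+|\delta_z|^2z/8$ be the component of $\delta_z$ orthogonal to $z$. For other $z$ put $w_z=0$. As in Proposition \ref{fine}, the minimality of $\Lambda$ implies that $\sum\delta_zz^T$ is symmetric. Hence so is $\sum w_zz^T$. Since $|w_z|^2=|\delta_z|^2(1-|\delta_z|^2/16)$, we have
$$
X':=\sum|w_z|^2\ge\frac{143}{144}X .
$$
We estimate the sum in Lemma \ref{hex}(b) separately for two kinds of hexagons.

\smallskip

{\em Hexagons with an unoccupied pair.} An occupied point lies in at most $D$ of them. For a unit tangent vector at this point, the sum of $t_i^6$ over its 2300 hexagons is 60 by (L2). Also $t_i^2\le(2+t_i^6)/3$. So by Lemma \ref{hex}(a) these hexagons contribute at most
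$$
\frac{25}{13}\left(\frac{2D}3+20\right)X' .
$$

{\em Fully occupied hexagons.} Write $\delta_i$ for $\delta_{z_i}$. The kissing condition $(z_i+\delta_i)\cdot(z_{i+1}+\delta_{i+1})\le2$ is equivalent to
$$
t_i-t_{i+1}\le\frac{|\delta_i|^2+|\delta_{i+1}|^2}4-\delta_i\cdot\delta_{i+1}.
$$
By Lemma \ref{hex}(a), $\nu(t)\le\sqrt{64/39}\,(Q_1+Q_2)$, where
$$
Q_1=\frac12\sum_i|\delta_i|^2,\qquad Q_2=\sum_i(\delta_i\cdot\delta_{i+1})_- .
$$
Summing over these hexagons, with $p,p'$ running over occupied pairs, we get
$$
4\sum Q_1^2\le2300\sum_pa_p^2+\sum_{p\ne p'}a_pa_{p'}\le\frac{2300}9X+X^2 .
$$
Since $c_-^2\le(1-c)/2$ for $|c|\le1$, we also have
$$
\sum Q_2^2\le3\sum_{z,z'}(\delta_z\cdot\delta_{z'})_-^2\le\frac32\Bigl(X^2-\Bigl|\sum_z|\delta_z|\delta_z\Bigr|^2\Bigr)\le\frac32X^2 .
$$
As $X\le9.76$, these hexagons contribute at most $X(10.44+1.57\sqrt X)^2$.

\smallskip

Suppose that $X>0$. Then Lemma \ref{hex}(b) yields
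$$
\frac{143}{144}\left(300-\frac{25}{13}\left(\frac{2D}3+20\right)\right)\le(10.44+1.57\sqrt X)^2 .
$$
By (\ref{XD}) the left side is at least $147.8+11.45X$. Thus
$$
8.98X-32.8\sqrt X+38.8\le0 .
$$
This is impossible, because the discriminant is negative. So $X=0$, and all occupied points belong to $C$.

By (\ref{XD}), $D\le87$. If $x\in C\setminus K$, then Lemma \ref{conflict} gives 90 points $z\in K$ with $x\cdot z>2$. No two of them are antipodal, so one of them is occupied. This contradicts the kissing condition. Therefore $C\subset K$.

If $|C|>M-5$, apply this result to a subset of size $M-5$. By Lemma \ref{conflict}, the remaining points also lie in $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tam}]
An optimal code has minimal angle at least $\pi/3$, so by Theorem \ref{main} it is a subset of the Leech code. Every subset of this size contains a pair at angle $\pi/3$. By Lemma \ref{conflict}, an isometry between two such subsets preserves the whole Leech code. The symmetry group of the Leech code is transitive on points and on pairs with each of the six possible inner products \cite[Ch.~10]{CS}. This gives the numbers of optimal codes.
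\end{proof}

\section{Concluding Remarks}

\subsection{Towards the exact size of the gap}

Let $k$ be the largest integer such that every kissing arrangement of at least $196560-k$ points in $\R^{24}$ embeds in the Leech code. Theorem \ref{main} and Example 1 give $5\le k\le550$, and we do not know the exact value. The largest visible loss in our proof is inequality (\ref{phi}), which ignores the large values of $\varphi$ on the interval $(1,2)$.

\subsection{Towards the case of dimension 8}

It is natural to ask whether every $(239,8,\pi/3)$ spherical code is the $E_8$ root system with one root removed. The cross--polytopes and hexagons are present in this case too. However, one point out of 240 is a much larger deficiency than five out of 196560, and our estimates do not cover it. The semidefinite programming bounds for the distance distribution \cite{Mus,Mus2} may supply a stronger replacement for Section 3. The same question can be asked for the 4600--point code in $\R^{23}$ and for the 600--cell.

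\end{document}
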